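# On the Optimal Misclassification Error of Clustering from Random Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden clustering of $n$ items is to be reconstructed from noise-free similarity labels on uniformly random pairs, whose number is Poisson with mean $m$. Let $L=\ln(2m/n)$. For $n\ll m\le n^2/\mathrm{polylog}(n)$ and arbitrary cluster sizes, we determine the optimal misclassification error to within $o(n/L)$, apart from clusters of one critical size, where the formula jumps. In this range, the folklore algorithm that ignores dissimilar labels misclassifies at most $(2/\pi+o(1))n/L$ more items than the best algorithm, and the constant $2/\pi$ is attained. For $k\to\infty$ equal clusters the jump occurs at $m\approx(1-0.194/\ln k)\,kn/2$, before the similar pairs percolate. A near-linear time algorithm is optimal to the same precision, except on clusters between the jump and the percolation point. For nearly equal clusters of polynomial size inside this window, an efficient optimal algorithm would partially recover planted colorings in a regime believed to be hard.

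## 1. Introduction

In entity resolution and in community detection on signed networks, a set of items must be grouped on the basis of labels saying that two items do, or do not, belong together. Often the learner has no control over which pairs are labeled. The basic model for this situation, studied by Pasteris, Vitale, Gentile and Herbster (2018), draws $m$ pairs uniformly at random and counts the items that the learner misclassifies.

For $k$ equal clusters, Pasteris et al. proved an upper bound of $O(kn^2/m)$. They proved a lower bound of order $\min\{kn^2/m,n\}$ for a specially constructed clustering. They also analyzed the folklore algorithm, which outputs the connected components of the similar pairs, and left open how its error depends on the cluster sizes. Three questions remain. What is the best error for *given* cluster sizes? How much is gained from the dissimilar labels, which make up almost all of the sample when all clusters are small? Can the best error be reached efficiently?

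In this paper we address these questions for a Poisson sample size with mean $m$, where $m/n\to\infty$ and $m\le n^2/\mathrm{polylog}(n)$. Let $L=\ln(2m/n)$.

1. We identify the part of each cluster that can be recovered. It is a union of the largest components of the similar pairs in that cluster, selected by an explicit rule (Theorem 1).
2. We compute its size. This gives the optimal error to within $o(n/L)$, away from a single discontinuity. It shows that dissimilar labels save at most $(2/\pi+o(1))n/L$ items over the folklore algorithm (Theorem 2).
3. We give a near-linear time algorithm that is optimal to this precision outside a narrow window of cluster sizes (Theorem 4). For nearly equal clusters of polynomial size inside the window, we give a reduction from planted coloring (Theorem 5). If that problem is hard, noise-free clustering has a gap between what is statistically and computationally possible.

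**Related work.** With a fixed number of clusters, the model is a labeled stochastic block model (Heimlicher et al., 2012). Yun and Proutiere (2016) study optimal recovery in such models when the fraction of errors vanishes. The Kesten–Stigum threshold considered by Saade et al. (2016) equals $2m/n=k-1$ for noise-free labels and equal clusters. Corollary 3 shows that for large $k$ recovery starts below it.

For unlabeled block models, recovery below the Kesten–Stigum threshold was established by Abbe and Sandon (2018) and by Banks et al. (2016), who locate the statistical threshold up to constant factors. Coja-Oghlan et al. (2018) give a variational formula for it in the disassortative case with fixed $k$. Our model combines assortative and disassortative observations, and the number and sizes of its clusters are arbitrary. Work on same-cluster queries (e.g., Black et al., 2025; Chakrabarty et al., 2026) concerns pairs chosen by the learner.

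Several of our tools are borrowed. The lower bound is a second moment computation of the kind used by Achlioptas and Naor (2005) and Banks et al. (2016), performed after the recoverable parts have been revealed. The upper bound uses a tempered posterior, as in Zhang (2006). The rule that defines the recoverable part is an instance of the optimal cooperation problem, which describes Potts models with many states (Anglès d'Auriac et al., 2002).

## 2. Preliminaries and Notation

Let $\mathcal D=\{D_1,\dots,D_k\}$ be a partition of $V=\{1,\dots,n\}$, with $d_i=|D_i|$. For another partition $\mathcal C$, let $\mathrm{ACC}(\mathcal C,\mathcal D)$ be the maximum of $\sum|C\cap D|$ over matchings between the clusters of $\mathcal C$ and those of $\mathcal D$. The misclassification error is $\mathrm{ER}=n-\mathrm{ACC}$. We write $x_+=\max\{x,0\}$.

### 2.1. Learning setting

The learner knows $n$ and $m$. It receives a Poisson$(m)$ number of independent uniform pairs from $V^2$, each correctly labeled as similar or dissimilar. Put
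$$p=2m/n^2,\qquad \kappa=np=2m/n,\qquad L=\ln\kappa .$$
Each unordered pair of distinct items is then drawn Poisson$(p)$ times, independently. From now on "pair" means such a pair.

Let $G^+$ be the multigraph of similar examples. Its connected components are called *fragments*. The folklore algorithm outputs the fragments, so its expected error is
$$\mathrm{FOLK}=n-\sum_i\mathbb E\,[\text{size of the largest fragment of }D_i].$$
Let $\mathrm{OPT}$ be the smallest expected error that an algorithm can guarantee over all clusterings with sizes $d_1,\dots,d_k$. This algorithm may know the sizes and take unlimited time. Our own algorithms know neither the sizes nor $k$.

Asymptotic statements refer to the regime
$$\kappa\to\infty,\qquad p\le L^{-80}, \tag{1}$$
and their error terms are uniform over the cluster sizes. Condition (1) holds whenever $n\ll m\le n^2/(\ln n)^{81}$. We have not optimized exponents.

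## 3. The Optimal Error for Given Cluster Sizes

For a collection $\mathcal A$ of fragments, let $|\mathcal A|$ be the number of fragments and $w(\mathcal A)$ the number of items, called its weight. Let $P(\mathcal A)$ be the number of pairs whose items lie in two different fragments of $\mathcal A$.

If these fragments came from different clusters, the chance of seeing no dissimilar example among them would be $e^{-pP(\mathcal A)}$. Such an absence is therefore evidence of strength $pP(\mathcal A)$ in favor of merging them. Against this, naming the cluster of a fragment costs about $L$, since there is room for $\kappa$ clusters of the critical size $1/p$.

Accordingly, for $\lambda\ge0$ we define the *$\lambda$-core* $\mathcal Q_\lambda(D)$ of a cluster $D$ as a nonempty collection of its fragments that maximizes
$$pP(\mathcal A)-\lambda|\mathcal A| .$$
Among collections of $j$ fragments, the $j$ largest are best. We take the largest optimal $j$ and break ties between equal fragments uniformly at random. Let
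$$W(\lambda)=\sum_i\mathbb E\,w(\mathcal Q_\lambda(D_i)).$$
The $i$-th term depends only on $d_i$, $p$ and $\lambda$.

> **Algorithm 1: Tempered merging.**
> **Input:** the sample and a parameter $h$.
> 1. Set $K=\lceil\kappa h^4\rceil$, $\beta=(1-1/L)p$, $\mu=L+20\ln h$, and $f(\mathcal A)=\beta P(\mathcal A)-\mu|\mathcal A|$.
> 2. Call a map $\tau$ from fragments to colors $\{0,1,\dots,K\}$ *admissible* if no dissimilar example joins two fragments of the same nonzero color.
> 3. Draw an admissible $\tau$ with probability proportional to $\prod_{b=1}^K e^{f(\tau^{-1}(b))}$.
>
> **Output:** one cluster for each nonzero color, and one for each fragment of color $0$.

**Theorem 1.** *Let $h\ge\max\{L,2\}$ satisfy $h^{40}\le\min\{\kappa,1/p\}$. For all cluster sizes,*
$$n-W(L-40\ln h)-O(n/h)\ \le\ \mathrm{OPT}\ \le\ n-W(L+40\ln h)+O(n/h),$$
*with absolute implied constants. Algorithm 1 achieves the upper bound. The lower bound holds on average over a uniformly random clustering with the given sizes.*

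All proofs are in the appendix. Although the dissimilar examples link all clusters to one another, the theorem says that the optimal error splits into separate contributions, one for each cluster. Algorithm 1 is not efficient, and we return to this in Section 5.

## 4. What Dissimilar Labels Are Worth

The similar pairs in $D_i$ percolate when $pd_i$ passes $1$. We measure the distance to this point by
$$t_i=(pd_i-1)L .$$
For a standard Gaussian $\xi$, define
$$\psi_t(u)=2\,\mathbb E\,(t+\sqrt u\,\xi)_+,\qquad \phi_t(r)=\int_0^r(\psi_t(u)-u)\,du .$$
Let $r(t)$ be the largest maximizer of $\phi_t$ on $[0,\infty)$, and put
$$g(t)=r(t)-2t_+,\qquad t_*=\inf\{t:\max\phi_t>0\}.$$
Lemma 7 shows that $t_*<0$, that $r$ vanishes below $t_*$, and that $r$ is continuous except for a jump at $t_*$. It also shows that $0\le g\le g(0)=2/\pi$. Numerically, $t_*\approx-0.194$ and $r(t_*)\approx0.17$.

**Theorem 2.** *In regime (1), for every fixed $\varepsilon>0$ and all cluster sizes,*
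$$\Big|\,\mathrm{FOLK}-\mathrm{OPT}-\frac1L\sum_i d_i\,g(t_i)\Big|\ \le\ \frac1L\sum_{i:\,|t_i-t_*|<\varepsilon}d_i+o\Big(\frac nL\Big).$$
*Moreover $\mathrm{FOLK}-\mathrm{OPT}\le(2/\pi+o(1))\,n/L$, with equality when $pd_i=1$ for all $i$.*

So in regime (1) the folklore algorithm is optimal to within $o(n)$ for every choice of cluster sizes. Lemma 6 also gives $\mathrm{FOLK}\le\sum_i\min\{d_i,n^2/m\}$, which supplies the size dependence sought by Pasteris et al. The next term, of order $n/L$, is where dissimilar labels act. For equal clusters it moves the point at which recovery begins.

**Corollary 3.** *Consider $k\to\infty$ equal clusters of size at least $(\ln k)^{81}$, and let $m=(1+t/\ln k)\,kn/2$ for a fixed $t\ne t_*$. Then*
$$n-\mathrm{OPT}=(r(t)+o(1))\frac n{\ln k},\qquad n-\mathrm{FOLK}=(2t_++o(1))\frac n{\ln k}.$$

For $t_*<t<0$ no cluster has a giant fragment, and yet on the order of $n/\ln k$ items can be classified correctly.

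## 5. An Efficient Algorithm and a Computational Barrier

When a cluster has a giant fragment, its core can be grown from that fragment by elimination.

> **Algorithm 2: Merging by elimination.**
> **Initialization:** set $\lambda=L+42\ln L$. Each fragment of size at least $1/(pL^{3/2})$ is the *seed* of its own *block*.
> **For** each fragment $F$ of size at most $L^{12}$, in order of decreasing size:
> 1. Find the largest block $B$ that no dissimilar example joins to $F$.
> 2. If $B$ exists and $p|F||B|\ge\lambda$, add the items of $F$ to $B$.
>
> **Output:** the blocks and the remaining fragments.

To carry out step 1, keep the blocks in a search tree ordered by size, mark those hit by the dissimilar examples of $F$, and scan to the first unmarked one. The total expected time is $O(m+n\log n)$.

**Theorem 4.** *In regime (1), for every fixed $\varepsilon>0$ and every clustering, Algorithm 2 satisfies*
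$$\mathbb E\,\mathrm{ER}\ \le\ \mathrm{OPT}+\frac{2}{\pi L}\sum_{i:\ t_*-\varepsilon<t_i<\varepsilon}d_i+o\Big(\frac nL\Big).$$

The excluded window is tied to a well-studied problem. In *planted coloring* with parameters $(N,k,q)$, each of $N$ vertices gets an independent uniform color in $\{1,\dots,k\}$. Differently colored vertices are then joined independently with probability $q$. Only the graph is observed.

**Theorem 5.** *Fix $t<0$ and $\alpha>0$. Let $d=\lceil k^\alpha\rceil$ and $p=(1+t/\ln k)/d$. Suppose that a polynomial-time algorithm, not told the exact cluster sizes, has $\mathbb E\,\mathrm{ACC}\ge n/\ln^2k$ for all large $k$ and all clusterings into $k$ clusters with sizes in $d\pm d^{3/4}$.*

*Then, for $N=2kd$ and any $q\in[(\ln^8k)/d,\,1]$, a polynomial-time algorithm for planted coloring outputs a partition whose expected $\mathrm{ACC}$ against the color classes is $\Omega(N/\ln^6k)$.*

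For $\alpha<1$ and $q=1/2$, the color classes are hidden independent sets of size polynomially below $\sqrt N$. This is the planted clique regime, where Kothari et al. (2023) give low-degree evidence that recovering the coloring is hard. For the smallest allowed $q$, the average degree is $O(k\ln^8k)$, far below the Kesten–Stigum value $(k-1)^2$.

We do not prove that the accuracy in Theorem 5 is hard to reach for planted coloring. Under that assumption, these nearly equal clusterings have three phases on the scale $n/\ln k$:

- For $t<t_*$, nothing can be recovered.
- For $t_*<t<0$, Algorithm 1 reaches $r(t)>0$, while no efficient algorithm guarantees a positive value.
- For $t>0$, Algorithm 2 reaches the optimum $r(t)$.

## 6. Conclusions and Open Problems

In regime (1), the optimal error of clustering from random pairs is a sum of explicit contributions, one for each cluster. Dissimilar labels affect it at order $n/L$, and only through clusters close to percolation.

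Two ranges are not resolved here. The first is a small constant $m/n$ with clusters of linear size. The second is where the optimal error is smaller than our additive error terms. It would also be interesting to base Theorem 5 on the standard planted clique conjecture, and to allow noisy labels.

## Appendix A. Proofs

We use the Mecke formula and the Poincaré inequality for Poisson processes (Last and Penrose, 2017). For independent Poisson$(q)$ counts $x_e$, they state that
$$\mathbb E[x_eH(x)]=q\,\mathbb E H(x+\mathbf 1_e),\qquad \mathrm{Var}\,H\le q\sum_e\mathbb E\,(H(x+\mathbf 1_e)-H(x))^2 .$$
We also use the following count. If $x$ items are split into parts and $y$ of them lie outside the largest part, then at least $xy/2\ge y^2/2$ pairs are separated.

Let $\mathcal Q$ be the $\lambda$-core of a cluster. Comparing $\mathcal Q$ with its supersets and subsets gives
$$p\big(P(\mathcal U)+w(\mathcal U)w(\mathcal Q)\big)\le\lambda|\mathcal U|\quad\text{for every collection }\mathcal U\text{ of its non-core fragments}, \tag{2}$$
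$$p\big(P(\mathcal Q)-P(\mathcal A)\big)\ge\lambda(|\mathcal Q\setminus\mathcal A|-1)\quad\text{for every }\mathcal A\subseteq\mathcal Q, \tag{3}$$
$$p\,|F|\,w(\mathcal Q)\ge\lambda\quad\text{for every }F\in\mathcal Q,\text{ provided }|\mathcal Q|\ge2. \tag{4}$$
For $\mathcal A=\emptyset$ in (3), compare with a single fragment.

**Lemma 6.** *Split some items into $N$ groups, put Poisson$(q)$ edges on every pair independently, and contract the groups. The expected number of pairs lying in different components is at most $N/q$. In particular, the largest fragment of a cluster misses at most $2/p$ of its items in expectation.*

**Proof.** By the Mecke formula, $q$ times this expectation is the expected number of bridges of the contracted multigraph, which is less than $N$. For a cluster of size $d$, use $d$ singleton groups. If the largest fragment misses $y$ items, at least $dy/2$ pairs are separated, so $\mathbb Ey\le2/p$. ∎

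### A.1. Proof of Theorem 1: the lower bound

Let $\lambda=L-40\ln h$, and let $\sigma:V\to\{1,\dots,k\}$ be a uniformly random labeling with the given class sizes. Call $D_i$ *small* if $pd_i\le1/h$, *large* if $pd_i>h$, and *medium* otherwise.

Fix an algorithm with output $\mathcal C$. We show, for each of the three types, that the best matching of $\mathcal C$ to the clusters of that type covers in expectation at most the weight of their cores plus $O(n/h)$.

**Large clusters.** There are at most $\kappa/h$ of them. By Lemma 6, their cores miss at most $2n/h$ items in expectation.

**Side information.** For each of the other two types we declare some fragments *free*, by a rule that treats fragments of equal size symmetrically. We reveal $G^+$, the set of free fragments, the labels of all other fragments, and the number of free fragments of each size in each cluster. We condition on all of this.

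The probability of $G^+$ is the same under every labeling that is constant on its fragments. Hence the conditional law $\pi$ of $\sigma$ is obtained by permuting the labels uniformly among the free fragments of each size.

Call a pair *open* if its items lie in different fragments, at least one of them free. Let $E_\sigma$ be the set of open pairs whose items have the same label under $\sigma$. Let $\mathbb P_0$ be the law under which every open pair is drawn Poisson$(p)$ times. Given $\sigma$, the dissimilar examples on open pairs have density
$$\ell_\sigma=e^{p|E_\sigma|}\,\mathbf 1\{\text{no example falls in }E_\sigma\}$$
with respect to $\mathbb P_0$. The rest of the sample is independent of $\sigma$. Below we use $N(N-1)\cdots(N-j+1)\ge(N/e)^j$.

**Small clusters.** Let the free fragments be the singleton fragments of small clusters, and let $n_0$ be their number. Small clusters contain at most $n/h$ other items in expectation. We may therefore assume $n_0>n/h$.

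Let $\Gamma$ be the maximum, over matchings, of $\sum_i(x_i-1)_+$, where $x_i$ counts the free items shared by the small cluster $D_i$ and its match. Cores are nonempty, so it suffices to show $\mathbb E\Gamma=O(n/h)$.

The joint law of $\sigma$ and the examples has relative entropy $p|E_\sigma|\le n/h$ with respect to $\pi\otimes\mathbb P_0$. The Donsker–Varadhan inequality gives
$$\mathbb E\Gamma\le n/h+\ln\max_{\mathcal C}\mathbb E_\pi e^{\Gamma}.$$

Fix $\mathcal C$. Consider sets $A$ of free items that meet no cluster of $\mathcal C$ in exactly one item. Call $A$ good if $\sigma$ is constant on each $A\cap C$. Then $e^\Gamma\le\sum_{A\text{ good}}e^{|A|}$. If $A$ meets $j\le|A|/2$ clusters of $\mathcal C$, it is good with probability at most
$$n_0^{\,j}\,(hp)^{-(|A|-j)}\,(e/n_0)^{|A|}\le(e/\sqrt\kappa)^{|A|}.$$
Thus $\ln\mathbb E_\pi e^\Gamma\le e^2n/\sqrt\kappa=O(n/h)$.

**Medium clusters.** Let $k'\le\kappa h$ be their number. Call a non-core fragment of a medium cluster *rare* if fewer than $n/h^{25}$ such fragments have its size. The non-core fragments of medium clusters that are not rare are declared free.

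Rare fragments of size at most $h^9$ contain at most $n/h^7$ items. Let $\mathcal U$ consist of the non-core fragments larger than $h^9$ in one cluster. None of them outweighs the core, so (2) gives $pw(\mathcal U)^2/2\le\lambda w(\mathcal U)/h^9$. Summing over the medium clusters, rare fragments contain at most $3n/h^7$ items in all.

*Step 1: the overlap of two posterior samples.* Let $\tau$ be a fresh draw from the posterior of $\sigma$, and let $\Omega=|E_\sigma\cap E_\tau|$. Put $\bar\ell=\mathbb E_\pi\ell_\sigma$. The triple consisting of $\sigma$, $\tau$ and the examples has density $\ell_\sigma\ell_\tau/\bar\ell$ with respect to $\pi\otimes\pi\otimes\mathbb P_0$. We have $\mathbb E\ln\bar\ell\ge0$, as it is a relative entropy, and $\mathbb E_0[\ell_\sigma\ell_\tau]=e^{p\Omega}$. By Jensen's inequality,
$$\mathbb E\,[p\Omega/L]\ \le\ \ln\mathbb E\big[\bar\ell\,e^{p\Omega/L}\big]\ =\ \ln\mathbb E_{\pi\otimes\pi}\,e^{(1+1/L)p\Omega}. \tag{5}$$

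*Step 2: bounding the right side of (5).* Fix $\sigma$ and draw $\tau$ from $\pi$. Call a label $b$ *heavy for $i$* if $b=i$, or if the free fragments with $\sigma=i$ and $\tau=b$ weigh more than $1/(ph^6)$. At most $J=1+h^7$ labels are heavy for $i$. Let $\mathcal U_i$ be the free fragments of $D_i$ whose $\tau$-label is heavy for $i$, and let $T=\sum_i|\mathcal U_i|$.

A pair of $E_\sigma\cap E_\tau$ inside $D_i$ is of one of three kinds.

- Both items are free and their common $\tau$-label is not heavy. There are at most $n/(ph^6)$ such pairs overall.
- One item lies in a rare fragment. There are at most $(3n/h^7)(h/p)$ such pairs overall.
- One item lies in $\mathcal U_i$, and the other in $\mathcal U_i$ or in the core. By (2), there are at most $\lambda|\mathcal U_i|/p$ such pairs.

Hence $p\Omega\le4n/h^6+\lambda T$.

There are at most $(k')^{Jk'}$ choices for the sets of heavy labels. Fix one, say $(H_i)$. At most $Jh/p$ free fragments carry a label in $H_i$, and every size class has at least $n/h^{25}$ members. So any $j$ given free fragments $F$ all satisfy $\tau(F)\in H_{\sigma(F)}$ with probability at most $(eJh^{26}/\kappa)^j$. Expanding $\prod_F(1+e^{\lambda+1}\mathbf 1\{\tau(F)\in H_{\sigma(F)}\})$ and summing over $(H_i)$,
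$$\ln\mathbb E_\pi e^{(\lambda+1)T}\le Jk'\ln k'+n\,e^{\lambda+2}Jh^{26}/\kappa=O(nph^9)+O(n/h^7).$$
Since $\lambda\le L\le h$, inequality (5) now gives $p\,\mathbb E\Omega=O(n/h^5)$.

*Step 3: from overlap to accuracy.* Let $C_i$ be the match of $D_i$. Let $y_i$ be the positive part of $|C_i\cap D_i|$ minus the number of non-free items of $D_i$. Rare fragments are negligible, so it suffices to bound $\mathbb E\sum y_i$.

The non-free part of $D_i$ outweighs each of its free fragments. Hence $C_i\cap D_i$ contains at least $y_i^2/2$ pairs of $E_\sigma$. Put $a_e=|C|^{-1/2}$ if the pair $e$ lies inside $C\in\mathcal C$, and $a_e=0$ otherwise. Then $\sum_ea_e^2\le n/2$. By Cauchy–Schwarz, summing over matched clusters,
$$\Big(\sum_iy_i\Big)^2\le\sum_i|C_i|^{1/2}\sum_i\frac{y_i^2}{|C_i|^{1/2}}\le2\sqrt{k'n}\sum_{e\in E_\sigma}a_e .$$
We have $\mathbb E\sum_e\Pr(e\in E_\sigma\mid\text{sample})^2=\mathbb E\Omega$, so Cauchy–Schwarz also gives $\mathbb E\sum_{e\in E_\sigma}a_e\le\sqrt{n\,\mathbb E\Omega/2}$. Therefore
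$$\mathbb E\sum_iy_i\le(2n^3h\,p\,\mathbb E\Omega)^{1/4}=O(n/h).\qquad∎$$

### A.2. Proof of Theorem 1: the upper bound

Now let $\lambda=L+40\ln h\le2L$ and $\gamma=h^{-4}$. Call $D_i$ *counted* if $pd_i>\gamma$. There are at most $K$ counted clusters. For a coloring $\tau$, define three quantities.

- $\mathrm{FP}$ is the number of pairs from different clusters that share a nonzero color.
- $\mathrm{FN}$ is the number of pairs inside the core of a counted cluster that the output separates.
- $X$ is the number of fragments of uncounted clusters that have a nonzero color.

Put $\Psi=(p/L)(\mathrm{FP}+\mathrm{FN})+X$. We first show that $\mathbb E\Psi=O(\gamma n)$.

Condition on $G^+$ and the cores. Let $Z_i=\sum_{\mathcal A}e^{f(\mathcal A)}$, where $\mathcal A$ ranges over all collections of fragments of $D_i$. Reserving one color for each counted cluster shows that the normalizing constant of Algorithm 1 is always at least $\prod_{i\text{ counted}}Z_i$.

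A fixed $\tau$ is admissible with probability $e^{-p\,\mathrm{FP}}$. Since $\beta+p/L=p$, this cancels all dependence on $\mathrm{FP}$, and what remains factorizes over the clusters. By Jensen's inequality,
$$\mathbb E\Psi\le\ln\mathbb Ee^\Psi\le\sum_i\ln\Xi_i-\sum_{i\text{ counted}}\ln Z_i, \tag{6}$$
where
$$\Xi_i=\sum_\tau\exp\Big(\sum_{b\ge1}f(\tau^{-1}(b))+\frac pL\mathrm{FN}_i+X_i\Big).$$
Here $\tau$ ranges over colorings of the fragments of $D_i$, and $\mathrm{FN}_i,X_i$ are the contributions of $D_i$. For an uncounted cluster, $\Xi_i\le e^{\gamma d_i}(1+Ke^{1-\mu})^{d_i}$.

Consider a counted cluster with core $\mathcal Q$ and $N_i$ fragments. Call a nonzero color heavy if its fragments in $D_i$ weigh more than $\gamma/p$. There are at most $J_i=pd_i/\gamma$ heavy colors. Let $\mathcal A$ be the heaviest heavy class, or $\emptyset$ if there is none. Let $\mathcal R$ be the union of the other heavy classes, and $\mathcal N$ the remaining fragments of nonzero color. Then
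$$\sum_{b\ge1}P(\tau^{-1}(b))\le\frac{\gamma d_i}p+P(\mathcal A)+\frac{w(\mathcal A)w(\mathcal R)}2\le\frac{\gamma d_i}p+\frac{P(\mathcal A)+P(\mathcal A\cup\mathcal R)}2 .$$
Also $\mathrm{FN}_i\le\Delta(\mathcal A):=P(\mathcal Q)-P(\mathcal Q\cap\mathcal A)$. With $\tilde f=f+2p\Delta/L$, the exponent in $\Xi_i$ is thus at most
$$\gamma d_i+\tfrac12\tilde f(\mathcal A)+\tfrac12f(\mathcal A\cup\mathcal R)-\tfrac\mu2|\mathcal R|-\mu|\mathcal N| .$$
At most $K^{J_i}J_i^{|\mathcal R|}K^{|\mathcal N|}$ colorings give the same triple $(\mathcal A,\mathcal R,\mathcal N)$. Apply $e^{(x+y)/2}\le(e^x+e^y)/2$, and sum over $\mathcal R$ with either $\mathcal A$ or $\mathcal A\cup\mathcal R$ held fixed. This yields
$$\Xi_i\le e^{\gamma d_i}K^{J_i}(1+Ke^{-\mu})^{d_i}(1+J_ie^{-\mu/2})^{N_i}\cdot\frac12\Big(Z_i+\sum_{\mathcal A}e^{\tilde f(\mathcal A)}\Big).$$

Let $j=|\mathcal Q\setminus\mathcal A|$. We have $P(\mathcal A\cup\mathcal Q)-P(\mathcal A)\ge\Delta(\mathcal A)$, and (3) gives $p\Delta(\mathcal A)\ge\lambda(j-1)$. Hence
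$$\tilde f(\mathcal A)\le f(\mathcal A\cup\mathcal Q)-(1-3/L)\,p\Delta(\mathcal A)+\mu j\le f(\mathcal A\cup\mathcal Q)+\lambda-10j\ln h .$$
Consequently $\sum_{\mathcal A}e^{\tilde f(\mathcal A)}\le e^\lambda(1+h^{-10})^{d_i}Z_i$.

Substitute these bounds in (6) and average over $G^+$. We have $J_i\ge1$ and $\sum J_i\le nph^4$, and Lemma 6 gives $\mathbb EN_i\le3/p$. Therefore
$$\mathbb E\Psi\le n(\gamma+Ke^{1-\mu}+h^{-10})+nph^4(\ln K+\lambda)+3nh^4e^{-\mu/2}=O(n/h^4).$$
In particular $\mathbb E(\mathrm{FP}+\mathrm{FN})=O(n/(ph^3))$ and $\mathbb EX=O(n/h^4)$.

It remains to build a matching. Each of the at most $\kappa h$ clusters with $pd_i>1/h$ selects the output cluster that contains the most items of its core. Say that this is $x_i$ items out of $w_i$. Then $\sum(w_i-x_i)^2\le2\,\mathrm{FN}$. If several clusters select the same output cluster, keep one with the largest $x_i$. The discarded ones satisfy $\sum x_i^2\le\mathrm{FP}$. By Cauchy–Schwarz, the core weight lost is at most
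$$\sqrt{2\kappa h\,\mathrm{FN}}+\sqrt{\kappa h\,\mathrm{FP}},$$
which has expectation $O(n/h)$.

Now consider clusters with $pd_i\le1/h$. By (4), the core of such a cluster is a single item or contains no singleton fragment. So the expected total weight of these cores exceeds their number by at most $n/h$. At most $K=O(n/h)$ of these clusters are counted. All but $X$ of the others have a fragment of color $0$, to which we match them. ∎

### A.3. Proofs of Theorem 2 and Corollary 3

**Lemma 7.** *We have $-\infty<t_*<0$, $r(t)=0$ for $t<t_*$, and $r(t_*)>0$. For $t\ne t_*$, the maximizer of $\phi_t$ is unique and $r$ is continuous at $t$. For $t>0$, $\psi_t(u)>u$ on $[0,r(t))$. Finally, $0\le g\le g(0)=2/\pi$, and $g(t)\to0$ as $|t|\to\infty$.*

**Proof.** We have $\psi_t(0)=2t_+$ and
$$\psi_t'(u)=(2\pi u)^{-1/2}e^{-t^2/(2u)}.$$
For $t\neq0$, this derivative increases up to $u=t^2$, where it equals $1/(|t|\sqrt{2\pi e})$, and then decreases to $0$. Also $\psi_0(u)=\sqrt{2u/\pi}$, so $r(0)=2/\pi$.

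Let $t>0$. Then $\psi_t(u)-u$ is positive on $[0,2t]$. Beyond $2t$ it is concave if $t\le2$ and decreasing if $t>2$. So it changes sign exactly once, at $r(t)>2t$.

Let $t<0$. Then $\psi_t(u)-u$ decreases from $0$, possibly increases, and then decreases. So $\phi_t$ has at most one positive local maximum, and none if $|t|\ge1/\sqrt{2\pi e}$. For $r>0$, $\phi_t(r)$ is continuous and strictly increasing in $t$, and $\max\phi_0>0$. This gives $-\infty<t_*<0$, the vanishing of $r$ below $t_*$, and uniqueness for $t\ne t_*$. Continuity follows because maximizers are locally bounded. For $t$ near $t_*$, $\phi_t$ is negative on a fixed interval $(0,u_0)$, so letting $t\downarrow t_*$ gives $r(t_*)\ge u_0$.

For $t\le0$ we have $r(t)=\psi_t(r(t))\le\psi_0(r(t))$, so $g(t)\le2/\pi$. For $t\ge0$, put $u=2t+2/\pi$, $z=t/\sqrt u$ and
$$H(t)=\psi_t(u)-2t=2\,\mathbb E(\sqrt u\,\xi-t)_+ .$$
Then $H(0)=2/\pi$, $H(\infty)=0$, and
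$$H'(t)=2\Pr(\xi>z)\big(\mathbb E[\xi\mid\xi>z]/\sqrt u-1\big).$$
The Gaussian mean excess is decreasing, so $\mathbb E[\xi\mid\xi>z]\le z+\sqrt{2/\pi}\le z+\sqrt{z^2+2/\pi}=\sqrt u$. Hence $H\le2/\pi$, that is, $\psi_t(u)\le u$. It follows that $r(t)\le u$ and $g(t)\le H(t)$. ∎

**Lemma 8.** *In regime (1), let $\lambda/L\to1$. Consider a cluster of size $d$ with $(pd-1)L\to t\in[-\infty,\infty]$, whose largest fragment has size $s_1$. Put $g(\pm\infty)=0$. If $t\ne t_*$, then*
$$\frac Ld\,\mathbb E\,[w(\mathcal Q_\lambda)-s_1]\to g(t).$$
*If $t=t_*$, the upper limit is at most $g(t_*)$. For finite $t$, also $\frac Ld\mathbb Es_1\to2t_+$.*

**Proof.** Put $c=pd$ and $M=L^{12}$. Let $U(s)$ count the items in fragments of size at least $s$, and let $U^\circ(s)$ be the same count without the largest fragment.

We recall standard facts on the Poisson$(c)$ branching process (van der Hofstad, 2017). Its total size equals $s$ with probability
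$$B_c(s)=\frac{e^{-cs}(cs)^{s-1}}{s!}=\frac{1+O(1/s)}{c\sqrt{2\pi}}\,s^{-3/2}e^{-I(c)s},\qquad I(c)=c-1-\ln c .$$
It is infinite with probability $\zeta(c)\le2(c-1)_+$, and $\zeta(c)\sim2(c-1)$ as $c\downarrow1$. Its size dominates that of the fragment of a fixed item.

If $c\le1/2$, then by (4) a core with several fragments uses only fragments of size at least $2\lambda$. These hold $de^{-\Omega(\lambda)}$ items in expectation, which proves the lemma in this case. Assume from now on that $c>1/2$.

*Step 1: very large fragments.* We claim that
$$\mathbb EU^\circ(M)=O(d/L^2). \tag{7}$$
Let $\eta=(cM)^{-2/3}$, and draw the edges in two rounds, at rates $(1-\eta)p$ and $\eta p$.

Whether an item lies in a component of size at least $M$ is decided by inspecting at most $Md$ pairs. For each pair, the relative entropy between the rates $(1-\eta)p$ and $p$ is at most $p\eta^2$. By the chain rule and Pinsker's inequality, the second round increases $\mathbb EU(M)$ by at most $d\eta\sqrt{cM}$.

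The first round produces at most $d/M$ components of size at least $M$. By Lemma 6, at most $d/(M\eta p)$ pairs of their items remain separated in expectation. So all but an expected $\sqrt{2d/(M\eta p)}$ of these items end in one fragment. Both error terms are $O(d(cM)^{-1/6})$, proving (7).

*Step 2: smaller fragments.* For $s\le M$, a fixed item lies in a fragment of size $s$ with probability
$$B_c(s)\,(1+O(pM^2)). \tag{8}$$
Indeed, a union bound over spanning trees gives the upper bound $\binom{d-1}{s-1}s^{s-2}p^{s-1}e^{-ps(d-s)}$. Counting only fragments that are trees gives the same expression times $e^{-p\binom s2}$ as a lower bound.

If $c\ge2$, then $I(c)\ge c/7$, and (4) gives $w(\mathcal Q_\lambda)-s_1\le U^\circ(\lambda/c)$. By (7) and (8), this has expectation $O(d/L^2)$. So assume $1/2<c<2$.

Adding an edge changes $U(s)$ by at most $2s$, so $\mathrm{Var}\,U(s)\le4ds^2$. Since $d\ge L^{80}/2$, Chebyshev's inequality and (8) show that, with probability $1-O(L^{-40})$,
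$$\Big|\frac{U(s)}d-\zeta(c)-\sum_{j\ge s}B_c(j)\Big|\le L^{-2}\quad\text{for all }s\le M. \tag{9}$$
The complementary event is negligible, and we assume (9).

Let $t'=(c-1)L$. Suppose that the core has several fragments, the smallest of size $s\le L^2$. Then (4) and (9) give $\lambda\le psU(s)=O(st'_+/L+\sqrt s)$. Thus a core with several fragments uses only sizes at least $s_0=c_0L^2/(1+t'_+)$, where $c_0>0$ is absolute. Since $I(c)\ge(c-1)^2/4$, (7) and (8) give
$$\frac Ld\,\mathbb EU^\circ(s_0)=O\Big(\sqrt{1+t'_+}\;e^{-c_0t'^2/(4+4t'_+)}\Big)+o(1).$$
This settles $t=\pm\infty$.

*Step 3: finite $t$.* Now $p\lambda\sim L/d$, and $\hat r=p\lambda\,w(\mathcal Q_\lambda)\le p\lambda(U(s_0)+s_0)$ is bounded. By (7), (9) and Riemann sums,
$$p\lambda s_1\to2t_+,\qquad p\lambda\,U(\lambda^2/u)\to2t_++\int_{1/u}^\infty\frac{e^{-t^2x/2}}{\sqrt{2\pi}\,x^{3/2}}\,dx=\psi_t(u) \tag{10}$$
in probability. By monotonicity, the second limit is locally uniform in $u>0$. Hence
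$$\hat\phi(r):=\int_0^r\big(p\lambda\,U(\lambda^2/u)-u\big)\,du=\max_{\mathcal A}\big(r\,p\lambda\,w(\mathcal A)-p\lambda^3|\mathcal A|\big)-\frac{r^2}2$$
converges to $\phi_t$ uniformly on bounded intervals.

Let $\Lambda(\mathcal A)=\frac12(p\lambda\,w(\mathcal A))^2-p\lambda^3|\mathcal A|$. Then $\max\hat\phi=\max\Lambda$ and $\hat\phi(\hat r)\ge\Lambda(\mathcal Q_\lambda)$. Moreover,
$$\Lambda(\mathcal A)=p\lambda^2\big(pP(\mathcal A)-\lambda|\mathcal A|\big)+\tfrac12p^2\lambda^2\sum_{F\in\mathcal A}|F|^2 .$$
Requiring $\mathcal A$ to contain the largest fragment lowers $\max\Lambda$ by at most $p\lambda^3=o(1)$. The other fragments contribute at most $p^2\lambda^2(Md+U^\circ(M)^2)$ to the last term, and this tends to $0$ in probability.

So $\hat\phi(\hat r)\ge\max\hat\phi-o(1)$ in probability, and $\hat r$ approaches the set of maximizers of $\phi_t$. Bounded convergence completes the proof. ∎

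**Proof of Theorem 2 and Corollary 3.** Apply Theorem 1 with $h=L^2$. Up to $O(n/L^2)$, the difference $\mathrm{FOLK}-\mathrm{OPT}$ lies between the values of
$$\sum_i\mathbb E\,[w(\mathcal Q_\lambda(D_i))-s_1(D_i)]$$
at $\lambda=L\pm80\ln L$.

By Lemmas 7 and 8 and the compactness of $[-\infty,\infty]$, the $i$-th term is $(g(t_i)+o(1))d_i/L$, uniformly over $|t_i-t_*|\ge\varepsilon$. For every $i$, it lies between $0$ and $(2/\pi+o(1))d_i/L$. This proves Theorem 2.

In Corollary 3 we have $L=\ln k+o(1)$ and $t_i\to t$. The last claim of Lemma 8 gives $\mathrm{FOLK}$, and Theorem 2 then gives $\mathrm{OPT}$. ∎

### A.4. Proof of Theorem 4

Condition on $G^+$ and keep $M=L^{12}$. When a fragment is processed, its dissimilar examples have not influenced any earlier decision.

*Misplaced items.* Let $Y_i$ count the items of $D_i$ added to blocks seeded in other clusters. Suppose $pd_i\le L^{14}$. While $Y_i\le1/(pM)$, consider a fragment $F\subseteq D_i$ being processed and a foreign block $B$ with $p|F||B|\ge\lambda$. The number of dissimilar examples between them is Poisson with mean at least $\lambda-1$. There are at most $\kappa L^2$ blocks, so $F$ is misplaced with probability at most $eL^{-40}$.

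Apply Markov's inequality to $Y_i$, stopped when it first exceeds $1/(pM)$. This happens with probability at most $eL^{-40}d_i\,pM\le eL^{-14}$. Hence $\mathbb EY_i=O(d_i/L^{14})$. For $pd_i>L^{14}$, Lemma 6 gives the same bound after averaging over $G^+$, since $\mathbb EY_i\le2/p+M$.

Match each cluster to the output cluster containing its largest fragment, unless that fragment was misplaced. This is a valid matching, and it loses at most $\sum Y_i$ items relative to the folklore algorithm.

*Gains.* Fix $A>\varepsilon$ and consider the clusters with $\varepsilon\le t_i\le A$. By (7) and (10), each such cluster has exactly one seed with probability $1-o(1)$, uniformly in $i$. Call the block of this seed its *main* block.

Call another fragment of the cluster *lost* if it is larger than $M$, is misplaced, or has a dissimilar example to the main block when it is processed. The last event has probability at most $pM$ times the number of foreign items in that block. By (7), the expected total size of the lost fragments is at most
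$$O(n/L^2)+(1+2M)\sum_i\mathbb EY_i=O(n/L^2).$$
So, except for clusters of expected total size $o(n)$, each cluster considered has one seed, obeys (10) with $o(1)$ errors, and loses at most $d_i/L^{3/2}$ items.

Take such a cluster, fix a small $\delta>0$, and let $r'=r(t_i)-\delta$. We claim that every fragment $F$ that is not lost and has $u=\lambda^2/|F|\le r'$ joins the main block $B$.

By induction, $B$ already contains the seed and all larger fragments that are not lost. By (10), $p\lambda|B|\ge2t_i-o(1)$, and $p\lambda|B|\ge\psi_{t_i}(u)-o(1)$ if $u\ge t_i$. In both cases Lemma 7 gives $p\lambda|B|>u$, that is, $p|F||B|>\lambda$. So $F$ joins some block. As $F$ is not misplaced, that block is $B$.

The main block therefore ends with at least $(\psi_{t_i}(r')-o(1))d_i/L\ge(r'-o(1))d_i/L$ items of $D_i$. Letting $\delta\to0$ and $A\to\infty$ slowly, and using $g(\infty)=0$,
$$\mathbb E\,\mathrm{ER}\le\mathrm{FOLK}-\frac1L\sum_{i:\,t_i\ge\varepsilon}d_i\,g(t_i)+o(n/L).$$
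The theorem follows from the termwise bounds in the proof of Theorem 2, since $g$ vanishes below $t_*$. ∎

### A.5. Proof of Theorem 5

We turn vertices of the planted coloring into fragments. Let $c=pd<1$ and $s_{\max}=\lfloor\ln^4k\rfloor$. Give a multigraph $H$ with edge multiplicities $x_e$ the weight $\omega(H)=\prod_ep^{x_e}/x_e!$. On connected multigraphs with vertex set $\{1,\dots,s\}$ and $s\le s_{\max}$, define the measure
$$\nu(H)=\omega(H)\,(de^{-c})^s/s! .$$
As in (8), the multigraphs on $s$ vertices have total measure $(d/s)B_c(s)(1+O(ps_{\max}^2))$.

*Similar examples.* Draw a Poisson process with intensity $k\nu$. This takes polynomial time, up to negligible rounding error. Indeed, $\nu$ equals the law of the fragment of a fixed item in a cluster of size $d$, multiplied by an explicit factor $(1+o(1))d/s$ that depends only on $s\le s_{\max}$. So we can simulate Poisson$(2kd)$ such fragments and thin them.

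Except with probability $k^{-\omega(1)}$, there are at most $N$ points. Assign them, in random order, to distinct vertices of the input graph. Their vertices, renamed uniformly at random, are the items. Their edges are the similar examples. Each item inherits the hidden color of its input vertex.

Each color receives an independent Poisson process with intensity $\nu$. Since $I(c)s_{\max}=\Omega(\ln^2k)$, its number of items has mean $d+O(s_{\max}^2)$. By Bernstein's inequality, all $k$ cluster sizes lie in $d\pm d^{3/4}$, except with probability $k^{-\omega(1)}$.

Given its size, the multigraph on a cluster has probability proportional to $\omega$ among those with no component larger than $s_{\max}$. This is the exponential formula for labeled structures, which applies because $\omega$ is multiplicative over components. It is exactly the true law of $G^+$, conditioned on having no fragment larger than $s_{\max}$. By branching process domination, that condition fails in a true sample with probability $k^{-\omega(1)}$.

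*Dissimilar examples.* Consider an input edge between vertices carrying fragments of sizes $s$ and $s'$. Keep it with probability $(1-e^{-pss'})/q\le1$. If it is kept, draw a Poisson$(pss')$ number conditioned to be positive, and place that many dissimilar examples uniformly between the two fragments. Every pair of differently colored items then receives an independent Poisson$(p)$ number of examples. Finally, add the uninformative examples $(v,v)$ and shuffle.

The result is within total variation $k^{-\omega(1)}$ of a true sample from a random clustering covered by the hypothesis. The assumed algorithm therefore classifies $\Omega(kd/\ln^2k)$ items correctly in expectation. Give each input vertex that carries a fragment the output cluster of a uniformly random item of that fragment. The expected number of correctly classified vertices is smaller by a factor of at most $s_{\max}$, so it is $\Omega(N/\ln^6k)$. ∎
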